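# Exact Rates of Convex Multiple Kernel Learning in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best rate of convergence that convex multiple kernel learning (MKL) can attain in sparse additive regression. Our results cover every convex penalty on the reproducing kernel Hilbert space norms of the components, including the $\ell_1$, $\ell_p$, elastic net and structured penalties. For a fixed kernel of any Sobolev order and targets of any smoothness, we prove a lower bound for this entire class and show that the elastic net attains it up to a constant. For penalties that treat the variables symmetrically, the lower bound holds even if an oracle chooses the penalty after seeing the data. It follows that convex MKL misses the minimax rate whenever the proportion of relevant variables tends to zero. With $n$ observations, $s$ relevant variables out of $d\ge sn$, and a correctly specified kernel, the best rate is $s\sqrt{\log (d/s)/n}$, however smooth the components are. If the components have smoothness $\alpha>1$, the best kernel order is $\sqrt\alpha/2$, and it gives the exponent that corresponds to smoothness $\sqrt\alpha$.

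## 1 Introduction

Choosing the kernel is a central difficulty in the use of kernel methods. Multiple kernel learning addresses it by fitting a predictor together with a nonnegative combination of $d$ given kernels (Lanckriet et al., 2004; Bach et al., 2004). The approach is attractive because the joint problem is convex and the fitted weights indicate which kernels matter. When each kernel acts on a different variable, MKL estimates an additive function $f=f_1+\dots+f_d$ and selects variables at the same time.

With squared loss and a reproducing kernel Hilbert space (RKHS) $H$, the standard estimator minimizes

$$\frac1{2n}\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\lambda\sum_{j=1}^d\|f_j\|_H. \tag{1}$$

It is known as $\ell_1$-MKL, and in the spline literature as the COSSO (Lin and Zhang, 2006). Later proposals replace the sum in (1) by another convex function of the norms $\|f_j\|_H$. Examples are the $\ell_p$ norms (Kloft et al., 2011), the elastic net (Tomioka and Suzuki, 2010) and structured norms (Bach et al., 2012).

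Suppose that only $s$ components are nonzero, each of smoothness $\alpha>1/2$. The minimax rate in squared error is then

$$\psi^*=s\,n^{-2\alpha/(2\alpha+1)}+\frac{s\log(ed/s)}{n}, \tag{2}$$

up to replacing $\log(ed/s)$ by $\log d$ (Raskutti et al., 2012). For fixed $d$, Lin and Zhang (2006) showed that (1) attains the optimal rate. For large $d$, Koltchinskii and Yuan (2008) proved sparsity oracle inequalities for (1) under additional geometric conditions. The convex methods known to attain (2), however, modify the penalty by including the empirical norms $\|f_j\|_n$. A typical choice is the double penalty $\sum_j(\lambda_1\|f_j\|_n+\lambda_2\|f_j\|_H)$ (Meier et al., 2009; Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Suzuki and Sugiyama, 2013; Tan and Zhang, 2019).

The general guarantees for MKL itself are weaker. They are either of order $s\sqrt{\log d/n}$ (Cortes et al., 2010), or faster in $n$ but polynomial in $d$ (Kloft and Blanchard, 2011; Suzuki, 2011). Such rates are minimax over balls of mixed norms (Suzuki, 2011; Yuan and Zhou, 2016). The hardest functions in those balls have many nonzero components, so these lower bounds do not apply to sparse targets. The lasso, for instance, has a slow rate over an $\ell_1$ ball and a fast rate at the sparse vectors inside it. To our knowledge, it has remained open whether (1), or any other convex way of learning the kernel weights, attains (2).

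In this paper, we answer this question in the negative and find the exact rate. We allow the smoothness $\alpha$ of the target and the order $\gamma$ of the kernel to differ. When $d\ge sn$, the best rate among all convex penalties is

$$s\left(\frac{\log (d/s)}{n}\right)^{\alpha/(\alpha+\gamma)}+s\,n^{-4\gamma/(4\gamma+1)}.$$

We also find the rate for all smaller $d$. The lower bound uses independent covariates, so it does not arise from correlation among the variables. It arises because an RKHS norm makes a genuine high-frequency signal more expensive to fit than a spurious low-frequency one.

The paper proceeds as follows. Section 2 describes the model and the class of estimators. Section 3 gives matching lower and upper bounds for the sum of the in-sample and population errors. Section 4 gives a lower bound for the population error alone. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

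## 2 Model and Estimators

### 2.1 Problem Setup

We observe

$$Y_i=\sum_{j=1}^d f_j^*(X_{ij})+\xi_i,\qquad i=1,\dots,n.$$

The $X_{ij}$ are independent with common law $P$. The $\xi_i$ are independent $N(0,1)$ variables, independent of the design.

Let $\phi_1,\phi_2,\dots$ be orthonormal functions of mean zero in $L_2(P)$. For $g=\sum_q g_q\phi_q$, we refer to the index $q$ as the frequency. Given $\alpha>0$, the class $\mathcal F(s,\alpha)$ consists of additive functions with at most $s$ nonzero components, each of the form $\sum_qg_q\phi_q$ with $\sum_q q^{2\alpha}g_q^2\le1$.

Every variable carries the kernel $K(x,x')=\sum_q\mu_q\phi_q(x)\phi_q(x')$, where $\mu_1\ge\mu_2\ge\dots>0$. Its RKHS $H$ has norm $\|g\|_H^2=\sum_qg_q^2/\mu_q$.

We write $\|\cdot\|$ for the population $L_2$ norm, so that $\|f\|^2=\sum_j\|f_j\|^2$. For $v,v'\in\mathbb R^n$, let $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$, with norm $\|\cdot\|_n$. In these expressions a function is identified with its vector of values at the design points. Our loss is

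$$\mathcal L(\hat f,f^*)=\|\hat f-f^*\|^2+\|\hat f-f^*\|_n^2 .$$

The upper bounds of Raskutti et al. (2012) for the double penalty control both terms.

### 2.2 Convex Kernel Learning Estimators

A *penalty* is a convex function $\Omega:[0,\infty)^d\to(-\infty,\infty]$ that is finite at zero and nondecreasing in each coordinate. It is *symmetric* if it is invariant under permutations of the coordinates. Write $\Omega[f]=\Omega(\|f_1\|_H,\dots,\|f_d\|_H)$. A *solution* for $\Omega$ is any

$$\hat f\in\operatorname*{arg\,min}_{f\in H^d}\ \tfrac12\|Y-f\|_n^2+\Omega[f]. \tag{3}$$

Tuning parameters are part of $\Omega$, which may depend on $n,d,s$ and $\alpha$. Infinite values allow constraints.

This class includes convex learning of the kernel weights in the usual sense. Let $K_\theta(x,x')=\sum_j\theta_jK(x_j,x_j')$, and let $\Gamma$ be a nonnegative convex regularizer or constraint on $\theta\in[0,\infty)^d$. Minimizing $\frac12\|Y-f\|_n^2+\frac12\|f\|_{K_\theta}^2+\Gamma(\theta)$ jointly over $(f,\theta)$ gives a solution for

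$$\Omega(a)=\inf_{\theta\ge0}\Big\{\tfrac12\sum_j a_j^2/\theta_j+\Gamma(\theta)\Big\}.$$

This function is convex because $a^2/\theta$ is jointly convex (Micchelli and Pontil, 2005; Bach et al., 2012).

### 2.3 Connections to Other Estimators

The choice $\Omega(a)=\lambda\sum_ja_j$ gives (1). The choice $\lambda\sum_ja_j^2$ gives kernel ridge regression with equal kernel weights, and the elastic net combines the two. These penalties are symmetric, as are the $\ell_p$ and sorted $\ell_1$ norms. Penalties built from groups, hierarchies or graphs on the variables are usually not symmetric, but they belong to our class.

The double penalty lies outside the class, because it depends on $f_j$ through more than $\|f_j\|_H$. The nonconvex constraints studied by Yuan and Zhou (2016) also lie outside it.

## 3 Theoretical Properties

We impose two standard conditions on the kernel.

**Condition 1 (Bounded basis).** There is a constant $B$ such that $\sup_{q,x}|\phi_q(x)|\le B$.

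**Condition 2 (Kernel order).** There are constants $\gamma>1/2$ and $c_1,c_2>0$ such that $c_1q^{-2\gamma}\le\mu_q\le c_2q^{-2\gamma}$ for all $q$.

Periodic Sobolev kernels with uniform design satisfy both conditions. The kernel is correctly specified when $\alpha=\gamma$.

To define the rate, let $D=d/s$ and $D_0=n^{\gamma/(\alpha+\gamma)}$. Set

$$\psi_1=\begin{cases}s\left(\dfrac{D^{1-1/(2\gamma)}}{n}\right)^{2\alpha/(2\alpha+1)},&D\le D_0,\\[3mm] s\left(\dfrac{\log(eD/D_0)}{n}\right)^{\alpha/(\alpha+\gamma)},&D>D_0,\end{cases}\qquad \psi_2=s\,n^{-4\gamma/(4\gamma+1)},\qquad\psi=\psi_1+\psi_2 .$$

The two expressions for $\psi_1$ agree at $D=D_0$.

**Condition 3 (Sample size).** We have $n,d\to\infty$, $1\le s\le d/2$, and $\psi\log^4(nd)\to0$.

Condition 3 asks only slightly more than that the rate tend to zero. The term $\psi_1$ is the cost of selecting variables through their RKHS norms. The term $\psi_2$ reflects the saturation of kernel ridge regression (see Li et al., 2023), and it is at most $\psi_1$ when $\alpha\le2\gamma$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and the kernel.

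### 3.1 A Lower Bound for All Convex Penalties

**Theorem 1.** *Suppose Conditions 1–3 hold. There is a constant $c>0$ with the following properties.*

*(i) Let $\Omega=\Omega_n$ be any deterministic sequence of penalties, and let $\hat f$ be any measurable choice of solution. For all large $n$,*

$$\sup_{f^*\in\mathcal F(s,\alpha)}\mathbb P\{\mathcal L(\hat f,f^*)\ge c\psi\}\ge\tfrac13 .$$

*(ii) There is a sequence $f^*\in\mathcal F(s,\alpha)$ such that, with probability tending to one, every solution for every symmetric penalty satisfies $\mathcal L(\hat f,f^*)\ge c\psi$.*

Part (ii) holds simultaneously over all symmetric penalties. It therefore covers cross-validation, and even a choice of $\Omega$ made with knowledge of both the data and $f^*$.

The proof uses a target whose components consist of a single high frequency. An accurate solution must give these components large RKHS norms, although the last unit of norm does little to improve the fit. Meanwhile, many irrelevant variables are correlated with the noise at low frequencies, and an accurate solution cannot remove most of these correlations. Moving norm from a relevant variable to such an irrelevant one would then improve the fit. Lemma 1 turns this observation into an inequality between the solutions for two penalties that differ by a transposition of variables. A count over permutations then removes the need for symmetry.

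Slow rates have been established for the lasso (Dalalyan et al., 2017) and for separable penalties (Zhang et al., 2017) under specially constructed correlated designs. Those arguments, and the noise barrier of Bellec (2018), also balance shrinkage of the signal against fitting of the noise. Theorem 1 requires neither separability nor a special design. Our choice of target follows Balasubramanian et al. (2021), who used high-frequency alternatives to show that tests based on a fixed kernel are suboptimal.

### 3.2 Attainability of the Lower Bound

Define $\kappa$ by $\psi_1=s\kappa^{-2\alpha}$, and put

$$\epsilon=\kappa^{-\alpha-\gamma},\qquad \nu=\big\lceil\max\{\kappa,n^{1/(4\gamma+1)}\}\big\rceil .$$

**Theorem 2.** *Suppose Conditions 1–3 hold. Let $\lambda=C_0\epsilon$ for a sufficiently large constant $C_0$. The solution for the elastic net penalty $\Omega(a)=\sum_j(\lambda a_j+\mu_\nu a_j^2)$ satisfies*

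$$\mathcal L(\hat f,f^*)=O_P(\psi)$$

*uniformly over $f^*\in\mathcal F(s,\alpha)$. If $\alpha\le\gamma$, the same holds for every solution of (1).*

Thus $\psi$ is the exact rate of convex MKL, including its logarithmic factor. When $\alpha\le\gamma$, no convex penalty improves on the worst-case rate of $\ell_1$-MKL. For $\alpha=\gamma$, Theorem 2 agrees up to logarithmic factors with the upper bounds cited in the Introduction. Theorem 1 shows that sparsity does not improve those bounds.

### 3.3 Additional Results

We first specialize to a correctly specified kernel.

**Corollary 1.** *Suppose Conditions 1–3 hold with $\alpha=\gamma$. Then*

$$\psi\asymp\begin{cases}s\,(d/s)^{(2\alpha-1)/(2\alpha+1)}\,n^{-2\alpha/(2\alpha+1)},&d\le s\sqrt n,\\[1mm] s\sqrt{\log\{ed/(s\sqrt n)\}/n},&d>s\sqrt n .\end{cases}$$

*For solutions with $\sum_j\|\hat f_j\|_H=O(s)$, the bounds of Theorem 1 hold separately for $\|\hat f-f^*\|^2$ and for $\|\hat f-f^*\|_n^2$.*

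Once $d$ exceeds $s\sqrt n$, smoothness has no effect on this rate. The next result compares $\psi$ with the minimax rate and describes how much a different kernel order can help.

**Corollary 2.** *Suppose Conditions 1–3 hold and $\alpha>1/2$.*

*(i) If $d/s\to\infty$, then $\psi/\psi^*\to\infty$. If $d/s$ is bounded and $\alpha\le2\gamma$, then $\psi\asymp\psi^*$.*

*(ii) If $sn\le d\le n^{O(1)}$, then $\psi=s\,n^{-\beta+o(1)}$, where*

$$\beta=\min\Big\{\frac{\alpha}{\alpha+\gamma},\frac{4\gamma}{4\gamma+1}\Big\}.$$

*For $\alpha>1$, the largest value of $\beta$ over $\gamma>1/2$ is $2\sqrt\alpha/(2\sqrt\alpha+1)$. It is attained at $\gamma=\sqrt\alpha/2$.*

For example, when $\alpha=4$ the minimax exponent is $8/9$. Convex MKL attains $1/2$ with the correctly specified kernel and $4/5$ with the best kernel order.

## 4 Lower Bounds for the Population Error Alone

An estimator that nearly interpolates the data has a large in-sample error, but it might still predict well. We now show that, for $d\gtrsim n$, this does not remove the polynomial gap. The result does not require Condition 3 or the lower eigenvalue bound in Condition 2.

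Let $\mathcal O=\mathcal O_n$ be a finite deterministic family of symmetric, lower semicontinuous penalties with bounded sublevel sets. A grid of tuning parameters is the main example.

**Theorem 3.** *Suppose Condition 1 holds and $\mu_q\le c_2q^{-2\gamma}$ for some $\gamma>1/2$. There are constants $c_5,C_2>0$ such that the following holds as $n\to\infty$. Let $d\ge\max\{2s,C_2n\}$, and let $k=k_n$ and $\rho=\rho_n>0$ satisfy*

$$\rho\le1/\log n,\qquad \rho^2\mu_k\le c_5/n,\qquad \mu_k^{1-1/(2\gamma)}\log(2s|\mathcal O|)\to0 .$$

*Let $f_j^*=\rho\phi_k$ for $j\le s$, and $f_j^*=0$ otherwise. With probability tending to one, every solution for every $\Omega\in\mathcal O$ that does not interpolate the data exactly satisfies*

$$\|\hat f-f^*\|^2\ge s\rho^2/4 .$$

If $\Omega$ is minimized only at zero, then almost surely no solution interpolates exactly. The theorem therefore covers (1) with arbitrarily small positive $\lambda$.

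Suppose that $s$ and $|\mathcal O|$ are polynomial in $n$. Two choices of $(k,\rho)$ are of interest.

- Under Condition 2, take $k=\lceil Cn^{1/(2\alpha+2\gamma)}\rceil$ and $\rho=k^{-\alpha}$. Then $f^*\in\mathcal F(s,\alpha)$, and the population error is at least $c\,s\,n^{-\alpha/(\alpha+\gamma)}$.
- If $\inf_q\mu_{q+1}/\mu_q>0$, take the first $k$ with $\mu_k^2\le c_5/n$, and $\rho=\sqrt{\mu_k}$. The relevant components then have unit RKHS norm, and the population error is at least $c\,s/\sqrt n$. This includes kernels with geometrically decaying eigenvalues.

## 5 Discussion

We found the exact worst-case rate of convex MKL in sparse additive regression. The rate is slower than the minimax rate whenever $s/d\to0$. Attaining the minimax rate with a fixed kernel therefore requires either a nonconvex penalty or information beyond the RKHS norms, such as the empirical norms in the double penalty.

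Our results have three limitations. First, the kernel is fixed, so kernels whose bandwidth or spectrum changes with $n$ are not covered. Second, a penalty that is not symmetric must be chosen before the data are seen. Some such restriction is needed, since an oracle could otherwise encode the true support in the penalty. Third, the exact rate is proved for the combined loss. For the population error alone, Corollary 1 restricts the norm of the solution, while Theorem 3 requires $d\gtrsim n$ and omits the logarithmic factor and the term $\psi_2$. We leave the exact population rate of unrestricted solutions open.

## 6 Appendix: Proofs and Technical Details

All statements below are for sufficiently large $n$. For $v\in\mathbb R^n$, let $c_{jq}(v)=n^{-1}\sum_iv_i\phi_q(X_{ij})$, and define

$$u_j(v)=\sum_q\mu_qc_{jq}(v)\phi_q,\qquad w_j(v)=\|u_j(v)\|_H=\Big\{\sum_q\mu_qc_{jq}(v)^2\Big\}^{1/2}.$$

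Then $\langle v,f_j\rangle_n=\langle u_j(v),f_j\rangle_H\le w_j(v)\|f_j\|_H$. We call $f_j$ *aligned with $v$* if equality holds. Aligned components of any prescribed norm exist.

For an integer cutoff $N$, define the seminorms

$$z_{jN}(v)^2=\sum_{q\le N}c_{jq}(v)^2,\qquad T_{jN}(v)^2=\sum_{q>N}\mu_qc_{jq}(v)^2,\qquad b_{jN}(v)^2=z_{jN}(v)^2+\frac{T_{jN}(v)^2}{\mu_N},$$

the last for $N\ge1$. Let $\|g\|_{[N]}^2=\sum_qg_q^2\max\{1,\mu_N/\mu_q\}$. Then

$$b_{jN}(v)=\sup_{\|f_j\|_{[N]}\le1}\langle v,f_j\rangle_n,\qquad \max\{\|g\|^2,\mu_N\|g\|_H^2\}\le\|g\|_{[N]}^2\le\|g\|^2+\mu_N\|g\|_H^2. \tag{4}$$

Equivalently, $b_{jN}(v)$ is the $\ell_2$ norm of $n^{-1}\sum_iv_i\varphi_N(X_{ij})$, where $\varphi_N=(\min\{1,\mu_q/\mu_N\}^{1/2}\phi_q)_{q\ge1}$. Under Conditions 1 and 2, $|\varphi_N|_2^2\le CN$.

We use three standard probabilistic facts.

- If $Z_i$ are independent centered vectors in a Hilbert space with $\|Z_i\|\le m_i$, then (Pinelis, 1994, Theorem 3.5)

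$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_im_i^2}\Big). \tag{5}$$

- For fixed $v$, the variable $Z=\sum_iv_i\phi_q(X_{ij})$ satisfies

$$\mathbb EZ=0,\qquad \mathbb EZ^2=|v|_2^2,\qquad \mathbb EZ^4\le3B^4|v|_2^4. \tag{6}$$

- For a positive semidefinite matrix $G$, the variable $\xi^TG\xi$ has mean $\operatorname{tr}G$ and variance at most $2\|G\|_{\rm op}\operatorname{tr}G$.

### 6.1 Optimality Conditions

For a solution $\hat f$, write $r=Y-\hat f$, $a_j=\|\hat f_j\|_H$ and $w_j=w_j(r)$. Primes denote the same quantities for a second solution.

**Lemma 1.** *Let $\hat f$ be a solution for $\Omega$, and let $j\ne l$.*

*(i) If $w_j>0$, then $\hat f_j=(a_j/w_j)u_j(r)$. Consequently, for every $N\ge1$,*

$$\|\hat f_j\|^2\ge\mu_Na_j^2\{1-T_{jN}(r)^2/w_j^2\}. \tag{7}$$

*(ii) Let $\Omega'$ be obtained from $\Omega$ by exchanging arguments $j$ and $l$. If $\hat f'$ is a solution for $\Omega'$ on the same data, then*

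$$w_l(a_j'-a_l')+w_l'(a_j-a_l)\le\langle r,\hat f_j'\rangle_n+\langle r',\hat f_j\rangle_n. \tag{8}$$

*(iii) Suppose $\Omega$ is symmetric. Then $(w_j-w_l)(a_j-a_l)\ge0$. If $\hat f^0$ minimizes (3) subject to $f_j=0$ and has residual $r^0$, then*

$$\|r-r^0\|_n^2+w_l(r^0)(a_j-a_l)\le\langle r^0,\hat f_j\rangle_n. \tag{9}$$

*Proof.* The map $f\mapsto\Omega[f]$ is convex. Comparing $\hat f$ with $\hat f+\eta(h-\hat f)$ and letting $\eta\downarrow0$ gives

$$\langle r,h-\hat f\rangle_n\le\Omega[h]-\Omega[\hat f]\qquad\text{for all }h\in H^d. \tag{10}$$

(i) Obtain $h$ from $\hat f$ by replacing $\hat f_j$ with a component of the same norm aligned with $r$. Then (10) gives $w_ja_j\le\langle u_j(r),\hat f_j\rangle_H$, which is the equality case of the Cauchy–Schwarz inequality. Inequality (7) follows from $\|u_j(r)\|^2\ge\mu_N\sum_{q\le N}\mu_qc_{jq}(r)^2$.

(ii) Obtain $h$ from $\hat f'$ by replacing components $j$ and $l$ with components aligned with $r$, of norms $a_l'$ and $a_j'$ respectively. Then $\Omega[h]=\Omega'[\hat f']$. Since $w_ja_l'\ge0$ and $\langle r,\hat f_l'\rangle_n\le w_la_l'$, inequality (10) gives

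$$\langle r,\hat f'-\hat f\rangle_n-\langle r,\hat f_j'\rangle_n+w_l(a_j'-a_l')\le\Omega'[\hat f']-\Omega[\hat f].$$

Add the same inequality with the two solutions interchanged. The right sides cancel, and the first terms sum to $\|r-r'\|_n^2\ge0$. This proves (8).

(iii) Obtain $h$ from $\hat f$ by replacing components $j$ and $l$ with components aligned with $r$, of norms $a_l$ and $a_j$. Then (10) gives $w_ja_l+w_la_j\le w_ja_j+w_la_l$, which is the first claim.

Next obtain $h$ from $\hat f$ by setting $h_j=0$ and taking $h_l$ aligned with $r^0$, of norm $a_j$. Symmetry and monotonicity give $\Omega[h]\le\Omega[\hat f]$. The analogue of (10) for $\hat f^0$ applies to $h$ and yields

$$\langle r^0,\hat f-\hat f^0\rangle_n-\langle r^0,\hat f_j\rangle_n+w_l(r^0)(a_j-a_l)\le\Omega[\hat f]-\Omega[\hat f^0].$$

Adding (10) with $h=\hat f^0$ proves (9). ∎

### 6.2 Comparison of Empirical and Population Norms

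Conditions 1–3 are in force in Sections 6.2–6.5. Put $\Lambda=\log(nd)$.

We use the restricted isometry theorem of Rudelson and Vershynin (2008), in the form given by Foucart and Rauhut (2013, Theorem 12.31). Consider $L$ orthonormal functions bounded by $B$, evaluated at $n$ independent points. If $n\ge CB^2p\log^4L$, then with probability at least $1-L^{-\log^3L}$, every linear combination $f$ of at most $2p$ of these functions satisfies $|\|f\|_n^2-\|f\|^2|\le\|f\|^2/4$.

**Lemma 2.** *There is an event $\mathcal E_0$, depending only on the design and with probability tending to one, on which the following hold.*

*(i) For all $f\in H^d$ and all integers $0\le N_j\le n$,*

$$\big|\|f\|_n-\|f\|\big|\le\tfrac12\|f\|+\frac{C\Lambda^2}{\sqrt n}\sum_j\Big\{N_j^{1/2}\|f_j\|+(N_j+1)^{1/2-\gamma}\|f_j\|_H\Big\}.$$

*(ii) There is a constant $c_0>0$ such that, if $N\ge1$ and $|J|N\le c_0n/\Lambda^4$, then*

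$$\sum_{j\in J}b_{jN}(v)^2\le4\|v\|_n^2\qquad\text{for all }v\in\mathbb R^n .$$

*Proof.* (i) Let $Q=\lceil n^{2\gamma/(2\gamma-1)}\rceil$. The functions $x\mapsto\phi_q(x_j)$, for $j\le d$ and $q\le Q$, are orthonormal in $L_2(P^d)$. Let $\mathcal E_0$ be their restricted isometry event with $p=\lfloor cn/\Lambda^4\rfloor$. Since $\psi\ge1/n$, Condition 3 implies $p\to\infty$.

First let $f$ have no frequency above $Q$, and write $|f|_1$ for the sum of the absolute values of its coefficients. Sort the coefficients by decreasing magnitude and divide them into blocks of size $p$. The Euclidean norms of the blocks sum to at most $\|f\|+|f|_1/\sqrt p$. Applying the isometry to each block, and by polarization to each pair of blocks, gives

$$\big|\|f\|_n-\|f\|\big|^2\le\big|\|f\|_n^2-\|f\|^2\big|\le\tfrac14\big(\|f\|+|f|_1/\sqrt p\big)^2 .$$

Splitting the frequencies at $N_j$ and using the Cauchy–Schwarz inequality gives

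$$|f_j|_1\le N_j^{1/2}\|f_j\|+C(N_j+1)^{1/2-\gamma}\|f_j\|_H .$$

For general $f$, the part of $f_j$ above frequency $Q$ has supremum norm at most $CQ^{1/2-\gamma}\|f_j\|_H\le Cn^{-\gamma}\|f_j\|_H$. The last term in the claimed bound absorbs this contribution, because $N_j\le n$.

(ii) Let $f$ be supported on $J$, and take $N_j=N$. By (4) and Condition 2, the second term on the right of (i) is at most $C\Lambda^2(|J|N/n)^{1/2}(\sum_j\|f_j\|_{[N]}^2)^{1/2}$. For small $c_0$ we obtain $\|f\|_n^2\le4\sum_j\|f_j\|_{[N]}^2$. The claim follows from the duality in (4). ∎

We also need some relations among the parameters. Define

$$(t^2,N_0)=\begin{cases}(1,\ \kappa D^{-1/(2\gamma)}),&D\le D_0,\\ (\log(eD/D_0),\ 1),&D>D_0,\end{cases}\qquad m_0=s(\kappa/N_0)^{2\gamma}.$$

In the first case, $\kappa^{2\alpha+1}=nD^{-1+1/(2\gamma)}$ and $m_0=d$. In the second, $\kappa^{2\alpha+2\gamma}=n/t^2$ and $de^{1-t^2}=sD_0$. Condition 3 gives $\kappa\to\infty$ and $m_0\to\infty$. Substitution shows that, in both cases,

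$$1\le N_0\le\kappa,\qquad 1\le t^2\le n,\qquad \frac\kappa n\le\kappa^{-2\alpha},\qquad \epsilon^2=\frac{t^2N_0^{1-2\gamma}}n, \tag{11}$$

$$\psi_1=\frac{m_0t^2N_0}{n},\qquad s\le m_0\le de^{1-t^2}\le\frac{n\psi_1}{N_0}. \tag{12}$$

### 6.3 The Lower Bound

Let $S=\{1,\dots,s\}$ and $N=\lceil N_0\rceil$. We first find many irrelevant variables that are correlated with the noise at low frequencies.

**Lemma 3.** *There are constants $c_3,c_4,C_1>0$ such that, with probability tending to one, there is a set $\mathcal C\subset S^c$ with $c_3m_0\le|\mathcal C|\le m_0$ and*

$$\sqrt{\mu_N}\,z_{lN}(\xi)\ge2c_4\epsilon,\qquad T_{lN}(\xi)\le C_1\epsilon\qquad\text{for all }l\in\mathcal C. \tag{13}$$

*Proof.* With probability tending to one, $n^{-1}\sum_i|\xi_i|\ge1/2$ and $\|\xi\|_n\le2$. Condition on such a $\xi$, and put $p_0=1/(48B^4)$. We show that the first inequality in (13) has probability at least $p_0e^{-t^2}$ for each $l$, provided $c_4$ is small.

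Suppose $D\le D_0$. The variable $z=z_{lN}(\xi)$ has $\mathbb Ez^2=N\|\xi\|_n^2/n\ge N/(4n)$. By (6) and Minkowski's inequality, $\mathbb Ez^4\le3B^4(\mathbb Ez^2)^2$. The Paley–Zygmund inequality gives $z^2\ge N/(8n)$ with probability at least $p_0$. On that event, $\mu_Nz^2\ge c\epsilon^2$ by (11).

Suppose $D>D_0$, so that $N=1$. By Hölder's inequality, a variable satisfying (6) has $\mathbb EZ_+=\mathbb E|Z|/2\ge|v|_2/(2\sqrt3B^2)$. The Paley–Zygmund inequality for $Z_+$ then gives $\mathbb P(Z\ge c|v|_2)\ge p_0$. Divide the observations into $g=\lceil t^2/\log(1/p_0)\rceil$ blocks $I$, each of size at most $2n/g$, and apply this bound independently in each block. With probability at least $p_0^g\ge p_0e^{-t^2}$,

$$c_{l1}(\xi)\ge\frac cn\sum_I|\xi_I|_2\ge\frac cn\sqrt{\frac g{2n}}\sum_i|\xi_i|\ge\frac{c't}{\sqrt n}=c'\epsilon .$$

In both cases, $T_{lN}(\xi)$ is the norm of a sum of independent centered vectors with norms at most $C|\xi_i|N^{1/2-\gamma}/n$. By (5) and (11), it exceeds $C_1\epsilon$ with probability at most $2e^{-cC_1^2t^2}$. This is at most $p_0e^{-t^2}/2$ for large $C_1$.

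The number of $l\notin S$ satisfying (13) is therefore binomial, with mean at least $p_0de^{-t^2}/4\ge cm_0$ by (12). Since $m_0\to\infty$, Chebyshev's inequality completes the proof, after discarding indices if necessary. ∎

Let $M\ge1$ be a constant to be chosen, and define

$$k=\lceil M\kappa\rceil,\qquad\rho=k^{-\alpha},\qquad A=\rho/\sqrt{\mu_k},\qquad f_j^*=\rho\phi_k\mathbf 1\{j\in S\}. \tag{14}$$

Then $f^*\in\mathcal F(s,\alpha)$. Call a pair $(j,l)\in S\times\mathcal C$ *regular* for a solution $\hat f$ if

$$\|\hat f_j-f_j^*\|\le\frac\rho2,\qquad \sqrt{\mu_k}\,b_{jk}(r)\le\frac{c_4\epsilon}{10},\qquad w_l\ge c_4\epsilon,\qquad a_l\le\frac A4 . \tag{15}$$

The first inequality implies that the $k$th coefficient of $\hat f_j$ is at least $\rho/2$ and that $\|\hat f_j\|\le3\rho/2$. By (4), it therefore implies

$$a_j\ge A/2,\qquad \|\hat f_j\|_{[k]}\le4\sqrt{\mu_k}\,a_j. \tag{16}$$

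**Lemma 4.** *There are constants $M\ge1$ and $\delta\in(0,1)$, and an event $\mathcal E$ with probability tending to one, on which the following holds for the target (14). If a solution for any penalty satisfies $\mathcal L(\hat f,f^*)\le\delta s\rho^2$, then at least $4/5$ of the pairs in $S\times\mathcal C$ are regular for it.*

*Proof.* The constants $C$ in this proof do not depend on $M$ or $\delta$. By (11) and (12), $sk/n\le2M\psi_1$ and $|\mathcal C|N/n\le2\psi_1$. Hence Lemma 2(ii) applies to $(S,k)$ and to $(\mathcal C,N)$.

Given a design in $\mathcal E_0$, the sum $\sum_{j\in S}b_{jk}(\xi)^2$ is a quadratic form in $\xi$. Its trace is at most $Csk/n$ and its operator norm is at most $4/n$. Since $sk\to\infty$, Chebyshev's inequality bounds the sum by $2Csk/n$ with probability tending to one. Let $\mathcal E$ be the intersection of this event, $\mathcal E_0$ and the event of Lemma 3.

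Write $\Delta=\hat f-f^*$, so that $r=\xi-\Delta$. Note that $s\rho^2\le\psi_1$.

*Relevant variables.* We have $\sum_{j\in S}\|\Delta_j\|^2\le\delta s\rho^2$. If $\delta\le1/80$, the first inequality in (15) therefore fails for at most $1/20$ of the indices in $S$. Also,

$$\sum_{j\in S}b_{jk}(r)^2\le Csk/n+8\|\Delta\|_n^2\le CMs\kappa^{-2\alpha}.$$

Thus all but $1/20$ of the indices in $S$ satisfy $\sqrt{\mu_k}\,b_{jk}(r)\le CM^{1/2-\gamma}\epsilon$. Since $\gamma>1/2$, we can fix $M$ so that this gives the second inequality in (15).

*Irrelevant variables.* Lemma 2(ii) gives $\sum_{l\in\mathcal C}b_{lN}(\Delta)^2\le4\delta\psi_1$. By (11) and (12), all but $1/20$ of the indices in $\mathcal C$ satisfy

$$\mu_Nb_{lN}(\Delta)^2\le C\delta N_0^{-2\gamma}\psi_1/m_0=C\delta\epsilon^2\le c_4^2\epsilon^2,$$

provided $\delta$ is small. For these indices, (13) and the triangle inequality give

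$$w_l^2-T_{lN}(r)^2\ge\mu_Nz_{lN}(r)^2\ge c_4^2\epsilon^2,\qquad T_{lN}(r)\le(C_1+c_4)\epsilon .$$

This proves the third inequality in (15). By (7), it also gives $\|\hat f_l\|^2\ge c\mu_Na_l^2$.

Since $f_l^*=0$ on $\mathcal C$, all but $1/20$ of its indices satisfy $\|\hat f_l\|^2\le C\delta s\rho^2/m_0\le C\delta\rho^2$. When both bounds on $\|\hat f_l\|$ hold,

$$a_l^2\le C\delta\rho^2N_0^{2\gamma}\le C\delta\rho^2\kappa^{2\gamma}\le C\delta A^2 .$$

For small $\delta$, this is the fourth inequality in (15). The four exceptional sets remove at most $4/20$ of the pairs. ∎

The next lemma accounts for the term $\psi_2$.

**Lemma 5.** *Let $f_j^*=\phi_1\mathbf 1\{j\in S\}$. With probability tending to one, every solution for every penalty satisfies $\mathcal L(\hat f,f^*)\ge c\psi_2$.*

*Proof.* Let $k_1=\lceil n^{1/(4\gamma+1)}\rceil$ and $\zeta^2=k_1/n$. Then $s\zeta^2\asymp\psi_2$ and $\mu_{k_1}\ge c\zeta$, and Lemma 2(ii) applies to $(S,k_1)$. By Lemma 2(i), on $\mathcal E_0$ each function $x\mapsto\phi_q(x_j)$ with $q\le k_1$ has empirical norm at least $1/3$.

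Given such a design and $j\in S$, the quadratic form $\sum_{q=2}^{k_1}c_{jq}(\xi)^2$ has mean between $(k_1-1)/(9n)$ and $B^2k_1/n$, and operator norm at most $4/n$. Chebyshev's inequality shows that

$$\sum_{q=2}^{k_1}c_{jq}(\xi)^2\ge\zeta^2/16,\qquad |c_{j1}(\xi)|\le\zeta \tag{17}$$

with probability $1-O(1/k_1)$. By Markov's inequality, with probability tending to one, (17) holds for more than half of $S$.

Suppose that $\mathcal L(\hat f,f^*)\le\delta' s\zeta^2$ with $\delta'\le2^{-10}$, and put $\Delta=\hat f-f^*$. Each of the inequalities $\|\Delta_j\|^2\le4\delta'\zeta^2$ and $z_{jk_1}(\Delta)^2\le16\delta'\zeta^2$ fails for at most a quarter of $S$. Choose $j$ satisfying both of them and (17). Then

$$|c_{j1}(r)|\le2\zeta,\qquad \sum_{q=2}^{k_1}c_{jq}(r)^2\ge\zeta^2/64 .$$

In particular, $w_j>0$. By Lemma 1(i), the coefficients of $\hat f_j$ are $\theta\mu_qc_{jq}(r)$ for some $\theta\ge0$. The first coefficient is at least $1/2$, so $\theta\ge1/(4\mu_1\zeta)$. Hence

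$$\|\Delta_j\|\ge\theta\mu_{k_1}\zeta/8\ge\mu_{k_1}/(32\mu_1)\ge c\zeta .$$

For small $\delta'$, this contradicts $\|\Delta_j\|^2\le4\delta'\zeta^2$. ∎

**Proof of Theorem 1.** If $\psi_2\ge\psi_1$, both parts follow from Lemma 5. Otherwise use the target (14), for which $s\rho^2\ge c\psi$, and work on $\mathcal E$. Call a solution *accurate* if its loss is at most $\delta s\rho^2$.

We first show that a pair $(j,l)$ cannot be regular for both solutions in Lemma 1(ii). Suppose it were. By (15) and (16), the left side of (8) would be at least $\frac12c_4\epsilon(a_j+a_j')$. By (4), the right side would be at most

$$b_{jk}(r)\|\hat f_j'\|_{[k]}+b_{jk}(r')\|\hat f_j\|_{[k]}\le\tfrac25c_4\epsilon(a_j+a_j').$$

This is impossible, because $a_j+a_j'\ge A>0$.

For part (ii), let $\Omega$ be symmetric. We may then take $\hat f'=\hat f$, so no pair is regular for $\hat f$. By Lemma 4, $\hat f$ is not accurate.

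For part (i), let $\sigma$ be a permutation of the variables. Apply the estimator to the data with columns in the order $\sigma(1),\dots,\sigma(d)$, and restore the original labels. The result $\hat f^\sigma$ is a solution on the original data for the penalty $\Omega^\sigma(a)=\Omega(a_{\sigma(1)},\dots,a_{\sigma(d)})$.

If $\pi$ transposes $j$ and $l$, then $\Omega^{\pi\sigma}$ is obtained from $\Omega^\sigma$ by exchanging these two arguments. The pair $(j,l)$ is therefore regular for at most one of $\hat f^\sigma$ and $\hat f^{\pi\sigma}$, and hence for at most half of all permutations. By Lemma 4, an accurate solution has at least $4/5$ of the pairs regular. Counting triples $(\sigma,j,l)$ shows that at most $5/8$ of the solutions $\hat f^\sigma$ are accurate.

Taking expectations, there is a fixed $\sigma$ for which $\hat f^\sigma$ is inaccurate with probability at least $\frac38\mathbb P(\mathcal E)\ge\frac13$. The reordered data follow our model with a permuted target, which belongs to $\mathcal F(s,\alpha)$. ∎

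### 6.4 The Upper Bound

**Lemma 6.** *If $\lambda=C_0\epsilon$ and $C_0$ is large enough, there are random variables $e_j\ge0$ with $\mathbb E\sum_je_j^2\le C\psi_1$ such that*

$$\langle\xi,f_j\rangle_n\le\tfrac\lambda2\|f_j\|_H+e_j\|f_j\|\qquad\text{for all }j\text{ and all }f_j\in H .$$

*Proof.* Let $q_j$ be the smallest $q\ge0$ with $T_{jq}(\xi)\le\lambda/2$, and put $e_j=z_{jq_j}(\xi)$. Splitting $f_j$ at frequency $q_j$ gives the displayed inequality.

Given the design, $T_{j,q-1}(\xi)$ is the norm of a centered Gaussian vector $G$ with $\mathbb E\|G\|^2\le Cq^{1-2\gamma}/n$. Jensen's inequality gives $\mathbb E\exp\{\|G\|^2/(4\mathbb E\|G\|^2)\}\le\sqrt2$. By (11), for large $C_0$,

$$\mathbb P(q_j\ge q)\le2\exp\{-2t^2(q/N_0)^{2\gamma-1}\}.$$

Since $\mathbb Ec_{jq}(\xi)^4\le3B^4/n^2$, the Cauchy–Schwarz inequality gives

$$\mathbb Ee_j^2\le\frac Cn\sum_{q\ge1}\exp\{-t^2(q/N_0)^{2\gamma-1}\}\le\frac{CN_0e^{1-t^2}}n .$$

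The last step follows by comparison with an integral when $t=1$, and by factoring out $e^{-t^2}$ when $N_0=1$. Now sum over $j$ and use (12). ∎

**Proof of Theorem 2.** Let $S$ now denote the support of $f^*$. Let $\bar f$ be the truncation of $f^*$ at frequency $k_0=\lceil\kappa\rceil$. Then

$$\mathbb E\|f^*-\bar f\|_n^2=\|f^*-\bar f\|^2\le\psi_1 ,$$

so it suffices to bound both norms of $h=\hat f-\bar f$. By (10),

$$\|h\|_n^2\le\langle\xi,h\rangle_n+\|f^*-\bar f\|_n\|h\|_n+\Omega[\bar f]-\Omega[\hat f]. \tag{18}$$

*The elastic net.* Put $U=\sum_{j\notin S}\|h_j\|_H$ and $W^2=\mu_\nu\sum_{j\in S}\|h_j\|_H^2$. For $j\in S$, projection on the first $k_0$ frequencies gives

$$\lambda(\|\bar f_j\|_H-\|\hat f_j\|_H)\le\lambda\mu_{k_0}^{-1/2}\|h_j\|\le C\kappa^{-\alpha}\|h_j\|.$$

The smoothness constraint and the definition of $\nu$ give

$$\mu_\nu|\langle\bar f_j,h_j\rangle_H|\le C\mu_\nu\max\{1,\kappa^{2\gamma-\alpha}\}\|h_j\|\le C\sqrt{\psi/s}\,\|h_j\|.$$

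Expanding the squared norms in the penalty, we obtain

$$\Omega[\bar f]-\Omega[\hat f]\le C\sqrt\psi\,\|h\|-W^2-\lambda U .$$

Outside $S$, we bound the noise by Lemma 6. On $S$, we use (4) together with $\mathbb E\sum_{j\in S}b_{j\nu}(\xi)^2\le Cs\nu/n\le C\psi$. Then (18) gives

$$\|h\|_n^2+W^2+\tfrac\lambda2U\le Z\sqrt\psi\,\big(\|h\|_n+\|h\|+W+\sqrt\psi\big), \tag{19}$$

where $Z\ge0$ is a random variable with $\mathbb EZ^2\le C$.

*The $\ell_1$ penalty, with $\alpha\le\gamma$.* Put $U=\sum_{j=1}^d\|h_j\|_H$ and $W=0$. Since $\|\bar f_j\|_H\le C\kappa^{\gamma-\alpha}$, the triangle inequality gives

$$\Omega[\bar f]-\Omega[\hat f]\le2\lambda\sum_j\|\bar f_j\|_H-\lambda U\le C\psi_1-\lambda U.$$

Applying Lemma 6 to all components gives (19) again.

*Conclusion.* Apply Lemma 2(i) with $N_j=\lceil N_0\rceil-1$ for the components counted in $U$, and $N_j=\nu$ for the others. The first cutoff is zero when $D>D_0$, and is at most $n\psi_1/d$ otherwise. By (11),

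$$\tfrac12\|h\|\le\|h\|_n+C\Lambda^2\big\{\sqrt\psi\,(\|h\|+W)+\epsilon U\big\}. \tag{20}$$

Since $\Lambda^2\sqrt\psi\to0$, it follows that

$$\|h\|\le4\|h\|_n+W+C\Lambda^2\epsilon U. \tag{21}$$

Substitute (21) into (19). With probability tending to one, the resulting multiple of $U$ on the right is at most $\lambda U/4$. Hence $\|h\|_n^2+W^2+\lambda U=O_P(\psi)$. Inequality (21) then gives $\|h\|=O_P(\sqrt\psi)$. All bounds are uniform in $f^*$. ∎

### 6.5 The Corollaries

**Proof of Corollary 1.** When $\alpha=\gamma$, we have $D_0=\sqrt n$ and $\psi_2\le\psi_1$. This gives the formula.

For the second claim, $\Delta=\hat f-f^*$ satisfies $\epsilon\sum_j\|\Delta_j\|_H=O(\epsilon s)=O(\psi)$. Apply Lemma 2(i) with $N_j=\lceil N_0\rceil-1$, as in (20). This gives

$$\big|\|\Delta\|_n-\|\Delta\|\big|\le\{\tfrac12+o(1)\}\|\Delta\|+o(\sqrt\psi).$$

If either norm is at least a constant multiple of $\sqrt\psi$, then so is the other. ∎

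**Proof of Corollary 2.** (i) If $D\le D_0$, the first term of (2) dominates, and $\psi_1/\psi^*$ is of the order of a positive power of $D$. This proves both claims in that range.

If $D>D_0$, then $\psi_1\ge s\,n^{-\alpha/(\alpha+\gamma)}$. Since $\gamma>1/2$, this dominates both $s\,n^{-2\alpha/(2\alpha+1)}$ and $s\log n/n$ by a factor tending to infinity. Also $\psi_1/(st^2/n)=\kappa^{2\gamma}\to\infty$. The claim follows from $\log(eD)\le t^2+\log n$.

(ii) Here $D>D_0$ and $t^2\asymp\log n$, which gives $\beta$. The first term in the minimum decreases in $\gamma$ and the second increases. They are equal when $4\gamma^2=\alpha$. ∎

### 6.6 The Population Error

The next lemma holds for every vector in $\mathbb R^n$. It therefore applies to residuals of any size.

**Lemma 7.** *Under the assumptions of Theorem 3, there are a constant $c_6>0$ and a fixed integer $N_1$ such that, with probability tending to one, the following hold for all nonzero $v\in\mathbb R^n$.*

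*(i) The set $\mathcal V(v)=\{l>s:w_l(v)\ge c_6\|v\|_n/\sqrt n\}$ has at least $c_6d$ elements.*

*(ii) At most $c_6d/2$ elements $l$ of $\mathcal V(v)$ satisfy $T_{lN_1}(v)^2>w_l(v)^2/2$.*

*Proof.* (i) By (6) and the Paley–Zygmund inequality, the event $|c_{l1}(v)|\ge\|v\|_n/\sqrt{2n}$ has probability at least $1/(12B^4)$. In terms of the vector $(\phi_1(X_{il}))_{i\le n}$, this event is a union of two halfspaces in $\mathbb R^n$. Such sets form a class of VC dimension at most $Cn$.

By the VC inequality (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality, their frequencies over $l>s$ are uniformly within $C\sqrt{n/d}$ of their probabilities, with probability tending to one. Take $C_2$ large and use $w_l(v)\ge\sqrt{\mu_1}|c_{l1}(v)|$.

(ii) The $n\times d$ matrix $\Phi_q=(\phi_q(X_{il}))$ has independent, centered and bounded entries. Hence $\|\Phi_q\|_{\rm op}\le C(\sqrt n+\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $x^2=d+2\log q$ and a union bound over $q$. With probability tending to one,

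$$\sum_lT_{lN_1}(v)^2\le\frac{Cd}n\|v\|_n^2\sum_{q>N_1}\mu_q(1+\log q)\qquad\text{for all }v .$$

Choose $N_1$ so that the right side is at most $c_6^3d\|v\|_n^2/(4n)$. Each index counted in (ii) contributes more than $c_6^2\|v\|_n^2/(2n)$ to the left side. ∎

**Proof of Theorem 3.** Fix $j\le s$ and $\Omega\in\mathcal O$. Let $r^0$ be the residual of a minimizer of (3) subject to $f_j=0$. A minimizer exists by the assumptions on $\Omega$. Its residual is unique because the loss is strictly convex in the fitted values. Thus $r^0$ is a function of $Y$ and the columns other than $j$.

Condition on these variables. They determine $V_i=\rho\phi_k(X_{ij})+\xi_i$. The variables $X_{1j},\dots,X_{nj}$ remain independent, and their densities with respect to $P$ are

$$p_i\propto\exp(V_i\rho\phi_k-\rho^2\phi_k^2/2).$$

With probability tending to one, $\max_i|\xi_i|\le\log n$ and $\|\xi\|_n\le2$. On this event, which does not depend on $j$ or $\Omega$, we have $|p_i-1|\le C\rho(1+|V_i|)$.

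The quantity $\sqrt{\mu_k}\,b_{jk}(r^0)$ is the norm of the vector $n^{-1}\sqrt{\mu_k}\sum_ir_i^0\varphi_k(X_{ij})$. By Bessel's inequality, the conditional mean of this vector has norm at most

$$\frac{\sqrt{\mu_k}}n\sum_i|r_i^0|\,\|p_i-1\|\le C\rho\sqrt{\mu_k}\,\|r^0\|_n\le\frac{c_6\|r^0\|_n}{16\sqrt n},$$

provided $c_5$ is small. Moreover,

$$\mu_k|\varphi_k|_2^2\le B^2\sum_q\min\{\mu_k,\mu_q\}\le C\mu_k^{1-1/(2\gamma)}.$$

By (5), the vector deviates from its conditional mean by more than $c_6\|r^0\|_n/(16\sqrt n)$ with probability at most $2\exp(-c\mu_k^{-1+1/(2\gamma)})$. A union bound shows that, with probability tending to one,

$$\sqrt{\mu_k}\,b_{jk}(r^0)\le\frac{c_6\|r^0\|_n}{8\sqrt n}\qquad\text{for all }j\le s\text{ and }\Omega\in\mathcal O. \tag{22}$$

Work on this event and that of Lemma 7. Let $\hat f$ be a solution with $r\ne0$. If $\|\hat f_j-f_j^*\|>\rho/2$ for all $j\le s$, the conclusion holds. Otherwise fix $j\le s$ with $\|\hat f_j-f_j^*\|\le\rho/2$. Then (16) holds with $A=\rho/\sqrt{\mu_k}$.

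Inequality (9) shows that $r^0\ne0$. Combining (9), (4), (16) and (22) gives

$$w_l(r^0)(a_j-a_l)\le\frac{c_6\|r^0\|_n}{2\sqrt n}\,a_j\qquad\text{for all }l>s .$$

Thus $a_l\ge a_j/2\ge A/4$ for every $l\in\mathcal V(r^0)$. The set $\mathcal U=\{l>s:a_l\ge A/4\}$ therefore has at least $c_6d$ elements.

By the ordering in Lemma 1(iii), one of the sets $\mathcal U$ and $\mathcal V(r)$ contains the other. Their intersection thus has at least $c_6d$ elements. By Lemma 7(ii) and (7), at least $c_6d/2$ of these satisfy $\|\hat f_l\|^2\ge\mu_{N_1}A^2/32$. Consequently,

$$\|\hat f-f^*\|^2\ge c\,d\rho^2/\mu_k\ge s\rho^2$$

for large $n$, because the assumptions imply $\mu_k\to0$. ∎
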